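# Characterization of the Unbiased Random Sketches in Fast Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast distributed principal component analysis (FADI) multiplies a sample covariance matrix by many independent Gaussian test matrices, keeps the $K$ leading left singular vectors of each product, and averages the resulting projections. Its accuracy rests on the fact that sketching adds no bias, so the output converges to the full sample principal subspace as the number of sketches grows. Gaussian matrices are dense, and in other randomized algorithms they are routinely replaced by cheaper ones. In this paper, we determine all distributions of the test matrix $\Omega$ for which FADI is unbiased, with no assumption on moments, independence or densities. When $\Omega$ has rank greater than $K$, it is necessary and sufficient that $\Omega\Omega^\top/\|\Omega\|_{\mathrm F}^2$ have a rotation invariant law. Consequently, i.i.d. entries must be Gaussian, no fast transform is unbiased, and sign, sparse sign and subsampled Hadamard sketches fail to converge to the right subspace for almost every input. Weighting the singular vectors by their squared singular values does not remove this rigidity. When the sketches are not truncated, the answer changes at dimension three. A uniformly distributed column space is necessary if and only if its dimension or codimension is at most two. In all other cases we construct a singular distribution that has exactly the Gaussian mean projection on every invertible input.

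**Keywords:** Distributed computing; Fast PCA; Random matrices; Random sketches; Rotation invariance; Zonal polynomials.

# 1 Introduction

Random sketching is a standard way to carry out principal component analysis (PCA) on large data. A $d\times d$ matrix $A$ is multiplied by a random $d\times p$ test matrix $\Omega$, and the leading eigenvectors of $A$ are estimated from the thin matrix $A\Omega$ (Halko et al., 2011). Since one sketch is noisy, Chen et al. (2016) combined the column spaces of many independent sketches. Shen, Lu and Lin (2023) developed this idea into FADI, a method for federated data. It truncates each sketch to its $K$ leading left singular vectors and averages the corresponding projection matrices.

Averaging reduces variance but leaves bias untouched. A central step in the analysis of FADI is therefore Lemma 4.2 of Shen et al. (2023), by which the mean projection has the same eigenvectors as $A$ when $\Omega$ is Gaussian. For a single sketch, random signs, sparse matrices and fast transforms are common substitutes for Gaussian matrices. This raises the question of which of them can be averaged without bias.

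The existing exact results give sufficient conditions. Chen et al. (2016, Theorem 2.1) treated untruncated Gaussian sketches. For distributed PCA, where local samples take the place of sketches, Fan et al. (2019) assumed that the data distribution is unchanged by reflections along the eigenvectors. Particular data distributions that make one-round averaging biased appear there and in Garber et al. (2017). The existing results for non-Gaussian sketches are mostly approximate. Dereziński et al. (2020) approximated the mean projection of a sub-Gaussian sketch when the input has large stable rank. Yang (2026) characterized when a sketch asymptotically matches the Gaussian mean error on typical inputs. To our knowledge, the unbiased test matrices have not been characterized, with or without truncation.

We give a complete characterization in this paper. In the setting of FADI, where each sketch has rank greater than $K$, unbiasedness is equivalent to rotation invariance of the normalized matrix $\Omega\Omega^\top$. The same kind of rigidity holds for the weighted aggregation of Liang et al. (2014) and Bhaskara and Wijewardena (2019). Without truncation, unbiasedness is equivalent to an explicit family of moment conditions. These conditions admit non-uniform column spaces exactly when $3\le p\le d-3$.

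The main step is to show that the mean truncated projection, as a function of the input, determines the law of the normalized matrix $\Omega\Omega^\top$. This is an injectivity theorem for an integral transform whose kernel is a partial sum of log-eigenvalues. For $2\times2$ matrices the kernel is the hyperbolic distance, and injectivity under a moment condition is due to Lyons (2014). For larger matrices the kernel grows at infinity and is singular on an unbounded set. We convert it to a rapidly decaying kernel with invariant differential operators. We then check that the result is nonzero by a Fourier calculation that is a special case of the functional equations of Shintani (1975). The failure of injectivity without truncation has the same source as the known kernels of cosine transforms on Grassmannians (Goodey and Howard, 1990; Alesker and Bernstein, 2004; Alesker, 2012).

Section 2 sets up the problem and gives an overview. Section 3 states the characterization and its consequences. Section 4 treats untruncated sketches, and Section 5 extends the result to weighted aggregation. Section 6 contains discussions. All proofs are in the Supplementary Materials.

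# 2 Eigenspace Estimation by Averaged Sketches

## 2.1 The Problem Setting

Fix $1\le K<d$. For a matrix $Y$ with $d$ rows, let $P_K(Y)$ be the orthogonal projection onto its $\min(K,\operatorname{rank}Y)$ leading left singular vectors. Ties are broken by any fixed measurable rule. A *test matrix* is any random matrix $\Omega\in\mathbb R^{d\times p}$ that is not almost surely zero. Given an input $A$ and i.i.d. copies $\Omega^{(1)},\dots,\Omega^{(L)}$, define
$$\widetilde\Sigma=\frac1L\sum_{\ell=1}^L P_K(A\Omega^{(\ell)}),\qquad \Sigma'(A)=\mathbb E\,P_K(A\Omega).$$
FADI returns the $K$ leading eigenvectors $\widetilde V_K$ of $\widetilde\Sigma$. For federated data each product $A\Omega^{(\ell)}$ is assembled as a sum over sites, so the number of sites plays no role here.

We take $A$ positive definite, written $A\succ0$. An invertible input factors as an orthogonal matrix times a positive definite one, and the orthogonal factor rotates the estimator and its target alike. Let $\widehat V_K$ contain the $K$ leading eigenvectors of $A$, and let $\rho(\widetilde V_K,\widehat V_K)=\|\widetilde V_K\widetilde V_K^\top-\widehat V_K\widehat V_K^\top\|_{\mathrm F}$.

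**Definition 2.1.** The test matrix $\Omega$ is *unbiased* if, for Lebesgue almost every $A\succ0$, we have $\rho(\widetilde V_K,\widehat V_K)\to0$ almost surely as $L\to\infty$.

The sample covariance matrix of $n\ge d$ nondegenerate Gaussian observations has a positive density on the positive definite cone. With this input, and under any one such model, Definition 2.1 says that FADI converges to the full sample PCA with probability one.

We use the following notation throughout. Let $r$ be the rank of $\Omega$, let $\Pi$ be the projection onto its column space, and let
$$W=\Omega\Omega^\top/\|\Omega\|_{\mathrm F}^2,$$
with $W=0$ if $\Omega=0$. Let $U$ be a Haar distributed orthogonal matrix independent of $\Omega$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $[X,Y]=XY-YX$.

## 2.2 Overview and Intuition

The projection $\widetilde V_K\widetilde V_K^\top$ commutes with $\widetilde\Sigma$. Also $\|\widetilde\Sigma\|_{\mathrm{op}}\le1$, and $\widetilde\Sigma\to\Sigma'(A)$ by the law of large numbers. Hence, almost surely,
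$$\liminf_{L\to\infty}\rho(\widetilde V_K,\widehat V_K)\ge\tfrac12\,b(A),\qquad b(A):=\big\|[\Sigma'(A),P_K(A)]\big\|_{\mathrm F}.\tag{1}$$

Isotropy of $\Omega$ does not prevent a large bias. Take $d=2$, $K=1$, an odd $p$, and independent random signs. In the basis $(1,\pm1)/\sqrt2$ we have $\Omega\Omega^\top=2\operatorname{diag}(M,p-M)$, where $M$ is binomial. For $A=I+\varepsilon B$, first order perturbation gives
$$\Sigma'(A)=\tfrac12I+\varepsilon B_{12}\,\mathbb E\frac{p}{|2M-p|}\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\varepsilon^2).$$
The diagonal of $B$ has disappeared. Letting $\varepsilon\to0$ and then $B_{12}\to0$ with $B_{11}>B_{22}$ fixed, the limiting error approaches $45$ degrees, however large $p$ is.

Table 1 summarizes what each aggregation rule requires.

| Aggregation | Rank of the sketch | Necessary and sufficient condition |
|---|---|---|
| Projections (FADI) | $r>K$ | $W$ is rotation invariant |
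| Projections | $r=p\le K$, $\min(p,d-p)\le2$ | $\Pi$ is uniformly distributed |
| Projections | $r=p\le K$, $3\le p\le d-3$ | Moment conditions weaker than uniformity |
| Weighted projections | $r>K$ | $W$ is rotation invariant after weighting by $\Vert\Omega\Vert_{\mathrm F}^2$ |
| Weighted projections | $r\le K$ | $\mathbb E\,\Omega\Omega^\top$ is a multiple of $I$ |

Table 1: Conditions on the test matrix for unbiasedness.

# 3 Characterization of the Unbiased Test Matrices

## 3.1 A Potential for the Mean Projection

For $C\succ0$ and $W\succeq0$, define
$$f(C,W)=\sum_{k\le\min(K,\operatorname{rank}W)}\log\lambda_k(CW),\qquad\Phi(C)=\mathbb E\{f(C,W)-f(I,W)\}.$$
By monotonicity of eigenvalues,
$$e^{-a}C'\preceq C\preceq e^aC'\quad\Longrightarrow\quad|f(C,W)-f(C',W)|\le Ka.\tag{2}$$
Thus $\Phi$ is finite and locally Lipschitz for every test matrix. Without truncation, $f$ is the log-determinant used in Grassmannian estimation (Auderset et al., 2008), where its gradient and convexity are known.

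**Lemma 3.1.** *For almost every $A\succ0$ we have $\Sigma'(A)=A\,\nabla\Phi(A^2)\,A$. Moreover, the following are equivalent:*

*(a) $\Omega$ is unbiased;*

*(b) $b(A)=0$ for almost every $A\succ0$;*

*(c) $\Phi(OCO^\top)=\Phi(C)$ for all $C\succ0$ and all orthogonal $O$.*

The proof is in Supplementary Materials A. The lemma reduces the problem to finding how much of the law of $W$ is determined by $\Phi$.

## 3.2 The Main Theorem

For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$, let $\mathcal C_\kappa$ be the zonal polynomial, a symmetric polynomial in the eigenvalues of its argument (Muirhead, 1982, Chapter 7). As $\kappa$ and the symmetric matrix $B$ vary, the functions $\Pi\mapsto\mathcal C_\kappa(B\Pi)$ span all polynomials in $\Pi$.

**Theorem 3.2.** *A test matrix is unbiased if and only if both of the following hold.*

*(i) For every Borel set $\mathcal A$, $\ \mathbb P(W\in\mathcal A,\ r>K)=\mathbb P(UWU^\top\in\mathcal A,\ r>K)$.*

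*(ii) For every symmetric $B$ and every partition $\kappa$ with $\kappa_3\le1$,*
$$\mathbb E\big[\mathcal C_\kappa(B\Pi)\,\mathbb I\{r\le K\}\big]=\mathbb E\big[\mathcal C_\kappa(BU\Pi U^\top)\,\mathbb I\{r\le K\}\big].$$

*In particular, if $r>K$ almost surely, then $\Omega$ is unbiased if and only if $\Omega\Omega^\top/\|\Omega\|_{\mathrm F}^2$ has a rotation invariant law.*

**Remark 3.1.** The proof, in Supplementary Materials B, shows more. If two test matrices of rank greater than $K$ have the same mean projection $\Sigma'(A)$ for almost every $A$, then their normalized matrices $W$ have the same law. Discarding a single singular vector is enough for the mean to determine the whole distribution.

## 3.3 Consequences for Common Test Matrices

**Corollary 3.3.**

*(a) Suppose that $p<d$ and $\Omega$ takes finitely many values. Then for almost every $A\succ0$, the error $\rho(\widetilde V_K,\widehat V_K)$ almost surely stays bounded away from zero as $L\to\infty$.*

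*(b) Suppose that $p>K$, $d\ge3$, and $\Omega$ has i.i.d. entries. Then $\Omega$ is unbiased if and only if the entries are centered Gaussian. For any other entry law there is $\beta>0$, not depending on $d$, such that every dimension $d\ge K+2$ has an input with $\liminf_L\rho(\widetilde V_K,\widehat V_K)\ge\beta$.*

*(c) Suppose that $K<p<d$ and $\Omega$ is unbiased and has rank $p$. Then, almost surely, every linear circuit computing $x\mapsto\Omega^\top x$ uses at least $p(d-p)$ multiplications by constants.*

Part (a) covers sign matrices, sparse sign matrices, coordinate sampling and subsampled randomized Hadamard transforms. Part (c) says that, for $p\le d/2$, an unbiased sketch needs at least half as many multiplications as a dense one. The proof is in Supplementary Materials C.

**Remark 3.2.** Part (b) allows $p\ge d$, so it also applies to the distributed PCA of Fan et al. (2019). Suppose each site holds $p>K$ observations $\Sigma^{1/2}z$, where $z$ has i.i.d. standardized coordinates and $d\ge3$. As the number of sites grows, that estimator is consistent for almost every $\Sigma$ if and only if $z$ is Gaussian.

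# 4 Unbiased Sketches Without Rotation Invariance

We now suppose that $\Omega$ has rank $p\le K$, so nothing is discarded. The case $p=K$ is the subspace averaging of Chen et al. (2016). Only condition (ii) remains, and it omits the partitions with $\kappa_3\ge2$.

The following construction uses this freedom. For $3\le p\le d-3$, let
$$\Xi_3=(e_1+\mathrm ie_2,\ e_3+\mathrm ie_4,\ e_5+\mathrm ie_6)\in\mathbb C^{d\times3},\qquad\zeta(\Pi)=\det(\Xi_3^\top\Pi\,\Xi_3),$$
where the transpose is not conjugated. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates. Draw a standard Gaussian matrix $G\in\mathbb R^{d\times p}$, with column space projection $\Pi_G$, and an independent $J$ uniform on $\{0,1,2,3\}$. Set
$$\Omega^\star=R_\theta G,\qquad\theta=-\tfrac12\arg\zeta(\Pi_G)+\tfrac\pi2J.\tag{3}$$
In words, two rows of a Gaussian matrix are rotated until $\zeta$ becomes real.

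**Theorem 4.1.** *Let $p\le K$.*

*(a) If $\min(p,d-p)\le2$, then a test matrix of rank $p$ is unbiased if and only if its column space is uniformly distributed.*

*(b) If $3\le p\le d-3$, then $\mathbb E\,P_K(A\Omega^\star)=\mathbb E\,P_K(AG)$ for every invertible $A$, so $\Omega^\star$ is unbiased. The law of its column space is singular with respect to the uniform law.*

**Remark 4.1.** The squared Frobenius error of the randomized range finder is an affine function of the projection. Hence $\Omega^\star$ has exactly the Gaussian mean squared error on every invertible input, although a single draw distinguishes the two column space distributions. The proof is in Supplementary Materials D.

# 5 Generalization to Weighted Aggregation

Shen et al. (2023) suggest exploring weighted averages. A common choice weights each retained singular vector by its squared singular value. It replaces $\widetilde\Sigma$ by
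$$\frac1L\sum_{\ell=1}^LP_K(Y^{(\ell)})\,Y^{(\ell)}Y^{(\ell)\top},\qquad Y^{(\ell)}=A\Omega^{(\ell)}.$$
Without truncation this average converges to $A\,\mathbb E(\Omega\Omega^\top)A$, so only second moments matter. The next theorem shows that truncation again forces invariance of the whole law.

**Theorem 5.1.** *Suppose that $\mathbb E\|\Omega\|_{\mathrm F}^2<\infty$, and let $\mu_1(\mathcal A)=\mathbb E[\|\Omega\|_{\mathrm F}^2\,\mathbb I\{W\in\mathcal A\}]$. The weighted estimator is unbiased in the sense of Definition 2.1 if and only if the restriction of $\mu_1$ to ranks greater than $K$ is rotation invariant and $\mathbb E[\Omega\Omega^\top\mathbb I\{r\le K\}]$ is a multiple of $I$.*

The proof is in Supplementary Materials E.

# 6 Discussions

We have characterized the test matrices for which averaging removes all of the sketching error. For truncated sketches, the symmetry of the Gaussian distribution cannot be weakened. For untruncated sketches, it can be weakened exactly when both the dimension and the codimension are at least three.

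Our results concern exact unbiasedness. They do not bound the bias on a typical high-dimensional input, where it may be smaller than the statistical error. Statements about almost every input also do not directly cover inputs confined to a null set, such as a sample covariance matrix shifted by an eigenvalue of one of its own submatrices.

Two questions remain open. One is a quantitative form of Theorem 3.2. The other is whether an untruncated sketch can be exactly unbiased and also admit a fast multiplication. Theorem 4.1 removes the obstruction behind Corollary 3.3(c), but the construction (3) is still dense.

---

*Supplementary Materials to*

# Characterization of the Unbiased Random Sketches in Fast Distributed Principal Component Analysis

Sections A to E prove the results in the order in which they were stated. Section F proves three technical lemmas used in Section B.

# A Proof of Lemma 3.1

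Call $A$ *regular* if the event $\{r>K,\ \lambda_K(AWA)=\lambda_{K+1}(AWA)\}$ has probability zero. For a fixed $W$ of rank $q>K$, write $W=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{d\times q}$. A tie forces $\Gamma^\top A^2\Gamma$ to have a repeated eigenvalue, which happens on a null set of $A$. By Fubini's theorem, almost every $A$ is regular.

Put $M=AWA$ and $P=P_K(A\Omega)$. For small symmetric $E$, the matrix $A(I+E)AW$ has the same eigenvalues as $(I+E)^{1/2}M(I+E)^{1/2}$. In the absence of a tie, first order perturbation gives
$$f(A(I+E)A,W)-f(A^2,W)=\tfrac12\operatorname{tr}\{PM^\dagger(EM+ME)\}+o(\|E\|)=\operatorname{tr}(PE)+o(\|E\|).$$
By (2) and dominated convergence, $\Phi$ is differentiable at $A^2$ for regular $A$, and $A\nabla\Phi(A^2)A=\Sigma'(A)$.

**(a) implies (b).** This is (1).

**(b) implies (c).** For almost every diagonal $\Lambda$ with decreasing positive entries, the matrix $A=O\Lambda O^\top$ is regular and has $b(A)=0$ for almost every orthogonal $O$. Fix such a $\Lambda$, and let $\psi(O)=\Phi(O\Lambda^2O^\top)$, which is Lipschitz.

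Let $J_{ij}=e_ie_j^\top-e_je_i^\top$ with $i\le K<j$. At almost every $O$, the derivative of $s\mapsto\psi(Oe^{sJ_{ij}})$ at zero is a multiple of $(O^\top\Sigma'(A)O)_{ij}$, which vanishes. Fubini's theorem and continuity give $\psi(Oe^{sJ_{ij}})=\psi(O)$ for all $O$ and $s$. These rotations generate $SO(d)$, and $\psi$ is unchanged when a column of $O$ changes sign. Hence $\psi$ is constant. By continuity this holds for every $\Lambda$.

**(c) implies (a).** The test matrices $\Omega$ and $U\Omega$ have the same potential, and hence the same $\Sigma'(A)$ for almost every $A$. We may therefore assume that $\Omega$ is rotation invariant, and that $A$ is regular with $A^2=\operatorname{diag}(e^{t_1},\dots,e^{t_d})$ and $t_1>\dots>t_d$. Invariance under coordinate sign changes makes $\Sigma'(A)$ diagonal, as in Fan et al. (2019) and Shen et al. (2023). Its entries are $m_i=\partial_iF(t)$, where $F(t)=\Phi(\operatorname{diag}(e^t))$.

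Write $f_W(t)=f(\operatorname{diag}(e^t),W)$. By the Cauchy–Binet formula,
$$f_W(t)=\max_Q\ \log\sum_{\mathcal I}e^{\sum_{i\in\mathcal I}t_i}\det\big((W^{1/2}Q)_{[\mathcal I,:]}\big)^2,$$
where $Q$ has $\min(K,r)$ orthonormal columns and $\mathcal I$ runs over row sets of that size. Thus $f_W$ is convex, and $F$ is convex and symmetric. For $i<j$, let $t'$ be $t$ with entries $i$ and $j$ exchanged, and let $\bar t=(t+t')/2$. Then
$$\tfrac12(t_i-t_j)(m_i-m_j)\ge F(t)-F(\bar t)=\mathbb E\big\{\tfrac12f_W(t)+\tfrac12f_W(t')-f_W(\bar t)\big\}\ge0.$$

We claim that the last inequality is strict for $(i,j)=(K,K+1)$. The integrand is nonnegative and continuous on each orbit $\{OWO^\top\}$. It suffices to find a point of each nonzero orbit at which it is positive.

If $r\ge K$, take the diagonal matrix with decreasing entries $w_k$ and rotate it by $45$ degrees in coordinates $K$ and $K+1$. At each of $t,t',\bar t$, the resulting $2\times2$ block of $CW$ has eigenvalues in $[e^{t_{K+1}}w_{K+1},e^{t_K}w_K]$. So $f_W$ is a constant plus the logarithm of the larger of them. The block has the same determinant at the three points, the same trace at $t$ and $t'$, and a strictly smaller trace at $\bar t$. The integrand is therefore positive. If $1\le r<K$, move the last nonzero diagonal entry to position $K$ before rotating, and the same trace comparison applies.

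Thus $m_1\ge\dots\ge m_K>m_{K+1}\ge\dots\ge m_d$. Since $\widetilde\Sigma\to\Sigma'(A)$, (a) follows. ∎

# B Proof of Theorem 3.2

Let $\mathcal W_d$ be the set of positive semidefinite $d\times d$ matrices of trace one. Call a finite signed measure $\nu$ on $\mathcal W_d$ *null* if
$$\int\{f(C,W)-f(C',W)\}\,d\nu(W)=0\qquad\text{for all }C,C'\succ0.$$
We will show that a null measure vanishes on ranks greater than $K$.

We first introduce some operators. Fix $q>K$ and $N=q^2$. Let $\mathbb S$ be the space of symmetric $q\times q$ matrices and $\mathbb S_{++}$ its positive definite cone. The group $GL_q$ acts by $X\mapsto gXg^\top$ and preserves $dm(X)=(\det X)^{-(q+1)/2}dX$. Let $n_+(X)$ be the number of positive eigenvalues of $X$, and put
$$h(X)=\min\{K,n_+(X)\},\qquad s_K(X)=\sum_{k\le K}\lambda_k(X).$$
For $\phi\in C_c^\infty(\mathbb S_{++})$ and $W\succeq0$, define
$$T\phi(W)=\int h(W-X)\phi(X)\,dm(X),\qquad S\phi(W)=\int f(X^{-1},W)\phi(X)\,dm(X).$$
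Let $\det(\partial)$ be the constant coefficient operator with $\det(\partial)e^{\operatorname{tr}(W\Xi)}=\det(\Xi)e^{\operatorname{tr}(W\Xi)}$. With $\iota u(W)=u(W^{-1})$, set
$$D_1=(\det W)^N\det(\partial)^N,\qquad D_2=\iota D_1\iota,\qquad D=D_1D_2.$$

On $\mathbb S_{++}$, the operators $T,S,D_1,D_2$ commute with the action of $GL_q$. Each is therefore convolution with a distribution on $GL_q$ that is invariant under $O(q)$ on both sides. For $D_1$ and $D_2$ this distribution has compact support. Transposition fixes such distributions and reverses convolution, so two of them commute when one has compact support. This is the commutativity principle of Gelfand and Selberg (Selberg, 1956). Hence, on $\mathbb S_{++}$,
$$D_1D_2=D_2D_1,\qquad TD_j\phi=D_jT\phi,\qquad SD_j\phi=D_jS\phi,\qquad\int D\phi\,dm=0.\tag{S.1}$$
The last identity is the same principle for a constant kernel, together with $D1=0$.

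We need three lemmas, which are proved in Section F.

**Lemma B.1.** *For each $\phi\in C_c^\infty(\mathbb S_{++})$ there is a constant $c$ such that $|TD\phi(W)|\le c\min\{\lambda_q(W),1/\lambda_1(W)\}^N$ for all nonzero $W\succeq0$.*

**Lemma B.2.** *For $1\le K<q$, the distribution $\det(\partial)^{2N}s_K$ on $\mathbb S$ is not zero.*

**Lemma B.3.** *Let $\mathcal X=\{W\in\mathbb S_{++}:\det W=1\}$. Let $H\ne0$ be a bounded, continuous, $O(q)$-invariant function on $\mathcal X$ that is integrable for the invariant measure. If a finite signed measure $\nu$ on $\mathcal X$ satisfies $\int H(gWg^\top)\,d\nu(W)=0$ for all $g\in SL_q$, then $\nu=0$.*

## B.1 The Square Case

We show that *a null measure $\nu$ on $\mathcal W_q$, with $q>K$, vanishes on the nonsingular matrices.*

For $X\succ0$ and $W\succeq0$ we have $h(tW-X)=\sum_{k\le K}\mathbb I\{t\lambda_k(X^{-1}W)>1\}$. Therefore
$$f(X^{-1},W)=\int_0^\infty\big[h(tW-X)-\min(K,\operatorname{rank}W)\,\mathbb I\{t>1\}\big]\frac{dt}t.$$
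Let $\phi\in C_c^\infty(\mathbb S_{++})$ be $O(q)$-invariant, and put $H=SD\phi$. Since $\int D\phi\,dm=0$, Fubini's theorem and Lemma B.1 give
$$H(W)=\int_0^\infty TD\phi(tW)\frac{dt}t,\qquad|H(W)|\le\frac{2c}N\Big(\frac{\lambda_q(W)}{\lambda_1(W)}\Big)^{N/2}.\tag{S.2}$$
So $H$ is scale invariant and vanishes on singular matrices. In log-eigenvalue coordinates, the invariant measure on $\mathcal X$ has density proportional to
$$\prod_{i<j}2\sinh\big(\tfrac12\log(\lambda_i/\lambda_j)\big)\le(\lambda_1/\lambda_q)^{q(q-1)/4}.$$
Thus $H$ is integrable on $\mathcal X$.

We can choose $\phi$ so that $H\neq0$. Otherwise $DS\phi=0$ for every $O(q)$-invariant $\phi$, by (S.1). Letting $\phi\,dm$ tend to the point mass at $I$ gives $D\omega=0$ in the sense of distributions, where $\omega(W)=f(I,W)$. The operator $D$ has smooth coefficients, and its principal part at $I$ is $\pm\det(\partial)^{2N}$. Moreover, $\varepsilon^{-1}\omega(I+\varepsilon X)\to s_K(X)$ locally uniformly as $\varepsilon\to0$. Rescaling the equation at $I$ gives $\det(\partial)^{2N}s_K=0$, contrary to Lemma B.2.

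Finally,
$$H(W)=\int\{f(X^{-1},W)-f(I,W)\}\,D\phi(X)\,dm(X),$$
and the integrand is bounded by (2). As $\nu$ is null, $\int H\,d\nu=0$. Applying the same argument to $X\mapsto\phi(gXg^\top)$ gives $\int H(gWg^\top)\,d\nu(W)=0$ for every $g$. Only nonsingular $W$ contribute. We rescale them to determinant one, and Lemma B.3 proves the claim.

## B.2 Ranks Greater Than $K$

Let $\nu$ be null on $\mathcal W_d$. Let $q$ be the largest rank to which $|\nu|$ gives mass, and let $\nu_q\neq0$ be the restriction of $\nu$ to rank $q$. We suppose that $q>K$ and derive a contradiction.

For almost every $Z=(z_1,\dots,z_q)\in\mathbb R^{d\times q}$, Fubini's theorem gives $\operatorname{rank}(Z^\top WZ)=\operatorname{rank}W$ for $|\nu|$-almost every $W$. Fix such a $Z$. For $X,X'\in\mathbb S_{++}$, apply nullity with $C=ZXZ^\top+\varepsilon I$ and $C'=ZX'Z^\top+\varepsilon I$. By (2), the integrand is bounded uniformly in $\varepsilon$. Letting $\varepsilon\to0$ gives
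$$\int\{f(X,Z^\top WZ)-f(X',Z^\top WZ)\}\,d\nu(W)=0.$$
Thus the image of $\nu$ under $W\mapsto Z^\top WZ/\operatorname{tr}(Z^\top WZ)$ is null on $\mathcal W_q$. By Section B.1, the image of $\nu_q$ is zero. Hence
$$\int F(Z^\top WZ)\,d\nu_q(W)=0\tag{S.3}$$
for every scale invariant $F$ for which the integral converges absolutely.

Let $O$ be Haar distributed on $O(q)$, and put $\ell(X)=\mathbb E\log|\operatorname{tr}(X^{1/2}O)|$. If $W=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{d\times q}$, the polar decomposition gives
$$\ell(Z^\top WZ)=\mathbb E_O\log|\operatorname{tr}(Z^\top\Gamma O)|.$$
When $Z$ has independent $N(0,C)$ columns, $\operatorname{tr}(Z^\top\Gamma O)$ is $N(0,\operatorname{tr}(CW))$. So, for a numerical constant $c_0$,
$$\mathbb E_Z\,\ell(Z^\top WZ)=\tfrac12\log\operatorname{tr}(CW)+c_0.\tag{S.4}$$
The expectations of $|\ell(Z^\top WZ)|$ and $|\log(z_1^\top Wz_1)|$ are bounded uniformly in $W$. For the second, use $(v^\top z)^2/q\le z^\top Wz\le\|z\|^2$, where $v$ is a leading unit eigenvector of $W$. Therefore
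$$\chi(Z)=\int\ell(Z^\top WZ)\,d\nu_q(W),\qquad\chi_0(z)=\tfrac12\int\log(z^\top Wz)\,d\nu_q(W)$$
converge absolutely almost everywhere.

The functions $\ell(X)-\frac12\log X_{jj}$ are scale invariant, and $q\ge2$. By (S.3), $\chi(Z)=\chi_0(z_1)=\chi_0(z_2)$ for almost every $Z$. So $\chi_0$, and hence $\chi$, is almost everywhere constant. By (S.4), $\int\log\operatorname{tr}(CW)\,d\nu_q(W)$ does not depend on $C$.

Taking $C=I+tB$ and expanding in $t$ gives $\int\{\operatorname{tr}(BW)\}^k\,d\nu_q=0$ for all symmetric $B$ and all $k\ge1$. These functions span the polynomials on the compact set $\mathcal W_d$. Thus $\nu_q=0$, a contradiction.

This also proves Remark 3.1. Two locally Lipschitz potentials that vanish at $I$ and have the same gradient almost everywhere coincide, so the difference of the two laws is null.

## B.3 Ranks at Most $K$

Let $\nu$ be the law of $W$ minus the law of $UWU^\top$, both restricted to $\mathcal W_d$. By Lemma 3.1, $\Omega$ is unbiased if and only if $\nu$ is null. By Section B.2, nullity implies (i). It remains to show that, under (i), nullity is equivalent to (ii).

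Under (i), $\nu$ is carried by ranks at most $K$. For such $W$, let $Q$ be an orthonormal basis of its column space, so that $\Pi=QQ^\top$. Then $f(C,W)-f(I,W)=\log\det(Q^\top CQ)$. Every $C\succ0$ can be written as $a(I-B)$ with $a>0$ and $\|B\|_{\mathrm{op}}<1$, and then
$$\log\det(Q^\top CQ)=\operatorname{tr}(\Pi)\log a-\sum_{k\ge1}\frac1k\operatorname{tr}\{(B\Pi)^k\}.$$
Thus $\nu$ is null if and only if
$$\int\operatorname{tr}\{(B\Pi)^k\}\,d\nu=0\qquad\text{for all symmetric }B\text{ and all }k\ge1.\tag{S.5}$$

We use two classical facts (Muirhead, 1982, Chapter 7; Faraut and Korányi, 1994, Chapter XI). First, let $\mathcal P_\kappa$ be the span of the functions $X\mapsto\mathcal C_\kappa(BX)$. The polynomials on symmetric $d\times d$ matrices are the direct sum of the $\mathcal P_\kappa$, over partitions with at most $d$ parts, and $\mathcal P_\kappa$ is the irreducible $GL_d$-module of highest weight $2\kappa$. Second, when the eigenvalues of $X$ have modulus less than one,
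$$\det(I-X)^{-a}=\sum_\kappa\frac{(a)_\kappa}{|\kappa|!}\,\mathcal C_\kappa(X),\qquad(a)_\kappa=\prod_{(i,j)\in\kappa}\Big(a+j-1-\frac{i-1}2\Big),$$
where $(i,j)\in\kappa$ means $1\le j\le\kappa_i$. Differentiating each homogeneous part at $a=0$ gives
$$\operatorname{tr}(X^k)=\frac1{(k-1)!}\sum_{|\kappa|=k}\vartheta_\kappa\,\mathcal C_\kappa(X),\qquad\vartheta_\kappa=\prod_{(i,j)\in\kappa,\ (i,j)\ne(1,1)}\Big(j-1-\frac{i-1}2\Big).$$
The coefficient $\vartheta_\kappa$ vanishes exactly when $\kappa$ contains a box $(2j-1,j)$ with $j\ge2$, that is, when $\kappa_3\ge2$.

As a function of $B$, the integral $\int\mathcal C_\kappa(B\Pi)\,d\nu$ lies in $\mathcal P_\kappa$. Because the sum is direct, (S.5) holds if and only if this integral vanishes for all $B$ and all $\kappa$ with $\kappa_3\le1$. This is (ii). ∎

# C Proof of Corollary 3.3

We first note that an unbiased test matrix satisfies
$$\mathbb P(\Omega\ne0,\ \Omega^\top x=0)=0\qquad\text{for every unit vector }x.\tag{S.6}$$
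Indeed, on each of the events $\{r>K\}$ and $\{1\le r\le K\}$, the variable $x^\top\Pi x$ has the same law as $x^\top U\Pi U^\top x$. This follows from (i) on the first event, and from (S.5) with $B=xx^\top$ on the second. On both events the rotated variable is almost surely positive.

**(a)** Since $p<d$, a nonzero value of $\Omega$ violates (S.6). By Lemma 3.1, $b(A)>0$ on a set of positive measure.

Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. Remove from the cone those $C=A^2$ that have a repeated eigenvalue, and those for which $\Gamma^\top C\Gamma$ has one for some value $W=\Gamma\Gamma^\top$ as in Section A. Each map $C\mapsto\Gamma^\top C\Gamma$ is a linear surjection, so we have removed finitely many closed sets of codimension two. The remainder is open and connected, and $b(A)^2$ is real analytic on it. Hence $b(A)>0$ almost everywhere, and (1) applies.

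**(b)** Gaussian entries are unbiased by Theorem 3.2. Conversely, let $\Omega$ be unbiased, with rows $\omega_1,\dots,\omega_d$. If the entry law had an atom, then $\omega_1=\omega_2$ and $\omega_3\ne0$ would hold with positive probability, contrary to (S.6). So the law has no atoms, $r=\min(p,d)>K$ almost surely, and $W$ is rotation invariant. For $u^2+v^2=1$ it follows that
$$\log\|u\omega_1+v\omega_2\|-\log\|\omega_3\|\overset d=\log\|\omega_1\|-\log\|\omega_3\|.$$

By invariance, $W_{33}$ is stochastically at least $1/d$ times a squared coordinate of a uniform unit vector. Hence $\mathbb E(W_{11}/W_{33})^{1/4}<\infty$, and independence gives $\mathbb E\|\omega_3\|^{\pm1/2}<\infty$. The characteristic function of $\log\|\omega_3\|$ is therefore analytic near the real line and has isolated zeros. Cancelling it gives $\|u\omega_1+v\omega_2\|^2\overset d=\|\omega_1\|^2$.

Each side is a sum of $p$ i.i.d. nonnegative terms, so Laplace transforms show that the terms have the same law. The characteristic function $\varphi$ of an entry thus satisfies
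$$\operatorname{Re}\{\varphi(s)\varphi(t)\}=\operatorname{Re}\varphi\big(\sqrt{s^2+t^2}\big).$$
Comparing $t=s$ with $t=-s$ shows that $\varphi$ is real. This is now Maxwell's functional equation, whose solutions are centered Gaussian.

For any other entry law, Lemma 3.1 gives a regular $A_0$ of dimension $d_0=K+2$, with distinct eigenvalues, such that $b(A_0)>0$. For $d>d_0$, let $A_\varepsilon=\operatorname{diag}(A_0,\varepsilon I)$, and let $\Omega_0$ consist of the first $d_0$ rows of $\Omega$. We claim that the upper left block of $P_K(A_\varepsilon\Omega)$ tends almost surely to $P_0=P_K(A_0\Omega_0)$ as $\varepsilon\to0$.

If $r_0=\operatorname{rank}\Omega_0\ge K$, this is continuity of spectral projections. If $r_0<K$, the projection onto the first $r_0$ singular vectors tends to $\operatorname{diag}(P_0,0)$. The other retained singular vectors are orthogonal to these, and their upper parts lie in the range of $P_0$, so those upper parts tend to zero. This proves the claim. Hence $b(A_\varepsilon)\ge b(A_0)/2$ for small $\varepsilon$, and (1) gives the result with $\beta=b(A_0)/4$.

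**(c)** By Theorem 3.2, the column space of $\Omega$ is uniform on a Grassmannian of dimension $p(d-p)$. A circuit with $j$ multiplications by constants, and any number of additions and subtractions, computes a matrix that is polynomial in those $j$ constants. If $j<p(d-p)$, the resulting column spaces form a null set. There are only countably many circuits. ∎

# D Proof of Theorem 4.1

**(a)** Sufficiency follows from Theorem 3.2. If $p\le2$, then $B\Pi$ has at most two nonzero eigenvalues, so $\mathcal C_\kappa(B\Pi)=0$ whenever $\kappa_3\geq1$. Condition (ii) then equates all polynomial moments of $\Pi$ and $U\Pi U^\top$, and $\Pi$ is uniform.

If $d-p\le2$, let $Q_\perp$ be an orthonormal basis of the orthogonal complement of the column space. Jacobi's identity states that
$$\det(Q^\top CQ)=\det C\cdot\det(Q_\perp^\top C^{-1}Q_\perp).$$
So $C\mapsto\mathbb E\log\det(Q_\perp^\top CQ_\perp)$ is also rotation invariant. The calculation in Section B.3 shows that $I-\Pi$ satisfies the moment conditions in (ii). It has rank at most two, so it is uniform.

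**(b)** Let $u\in U(3)$ act orthogonally on $\mathbb R^d$ by acting on the complex coordinates $\Xi_3^\top x$ and fixing the last $d-6$ coordinates. Write $u\cdot\Pi$ for the induced action on projections. Then $R_\alpha$ corresponds to $\operatorname{diag}(e^{\mathrm i\alpha},1,1)$, and
$$\zeta(u\cdot\Pi)=(\det u)^2\zeta(\Pi).$$
The polynomial $\zeta$ equals one on the span of $e_1,e_3,e_5$ and any $p-3$ of the last $d-6$ coordinate vectors. Hence $\zeta(\Pi_G)\ne0$ almost surely, and its argument is uniform. By (3), $\zeta$ is real on the column space of $\Omega^\star$. The two laws are therefore mutually singular.

Fix $\psi\in\mathcal P_\kappa$ with $\kappa_3\le1$, and set
$$\gamma_\Pi(\alpha)=\int_{SU(3)}\psi(R_\alpha s\cdot\Pi)\,ds.$$
Its $j$-th Fourier coefficient is $\int_{U(3)}\psi(u\cdot\Pi)(\det u)^{-j}du$. This vanishes unless the character $\det^{j}$ or $\det^{-j}$ occurs in the complexification of $\mathcal P_\kappa$.

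As a $U(3)$-module, that space is the Schur module $\mathsf S_{2\kappa}(V\oplus V^*\oplus\mathbb C^{d-6})$ with $V=\mathbb C^3$. By the Littlewood–Richardson rule, it is a sum of modules $\mathsf S_\sigma V\otimes\mathsf S_\tau V^*$, where the partitions $\sigma$ and $\tau$ are contained in $2\kappa$ (Fulton and Harris, 1991, Section 6.1). By Schur's lemma, such a module contains $\det^j$ only if $\sigma=\tau+(j,j,j)$. In that case $|j|=|\sigma_3-\tau_3|\le2\kappa_3\le2$.

Thus $\gamma_\Pi$ is a trigonometric polynomial of degree at most two. Its average over any four equally spaced angles equals its mean. Replacing $G$ by $sG$, with $s\in SU(3)$, changes neither the law of $G$ nor the angle $\theta$. Therefore
$$\mathbb E\,\psi(R_\theta\cdot\Pi_G)=\mathbb E\,\gamma_{\Pi_G}(\theta)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\gamma_{\Pi_G}(\alpha)\,d\alpha=\mathbb E\,\psi(\Pi_G).$$
By Section B.3, $\Omega^\star$ and $G$ have the same potential. Since $p\le K$, every $A\succ0$ is regular, so their mean projections agree at every such $A$. The polar decomposition extends this to all invertible $A$. ∎

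# E Proof of Theorem 5.1

Replace $f$ by $f_1(C,W)=\sum_{k\le K}\lambda_k(CW)$, and $\Phi$ by $\Phi_1(C)=\int f_1(C,W)\,d\mu_1(W)$. Section A applies with the following changes:

- The bound (2) becomes $|f_1(C,W)-f_1(C',W)|\le\|C-C'\|_{\mathrm{op}}$ on $\mathcal W_d$.
- The derivative $\operatorname{tr}(PE)$ becomes $\operatorname{tr}(PME)$, so $A\nabla\Phi_1(A^2)A$ is the limit of the weighted average.
- Convexity in $t$ follows from $f_1(\operatorname{diag}(e^t),W)=\max_Q\sum_ie^{t_i}\|(W^{1/2}Q)_{[i,:]}\|^2$. The same $2\times2$ block gives strictness.

Let $\nu$ be $\mu_1$ minus its average over rotations. Unbiasedness is then equivalent to $\int f_1(C,W)\,d\nu(W)=0$ for all $C\succ0$. On ranks at most $K$ we have $f_1(C,W)=\operatorname{tr}(CW)$. So it suffices to show that any finite signed measure with this property vanishes on ranks greater than $K$.

In the square case, define $S$ with $f_1$, and use $f_1(X^{-1},W)=\int_0^\infty h(tW-X)\,t^{-2}dt$. The function $H=SD\phi$ is homogeneous of degree one, and Lemma B.1 gives
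$$|H(W)|\le c'(\lambda_1\lambda_q)^{1/2}(\lambda_q/\lambda_1)^{N/2}.$$
So $H$ vanishes on singular matrices. On $\mathcal X$ it is at most $c'(\lambda_q/\lambda_1)^{(N-1)/2}$ in modulus, which is integrable. It is nonzero for some $\phi$ by Lemma B.2, because $f_1(I,I+\varepsilon X)=K+\varepsilon s_K(X)$ and $D$ annihilates constants. Lemma B.3, applied to $(\det W)^{1/q}d\nu(W)$, completes the square case.

Now let $q>K$ be the largest rank carried by $\nu$. Taking $C\to ZXZ^\top$ as in Section B.2 shows that (S.3) holds for every continuous $F$ that is homogeneous of degree one. It holds for almost every $Z$, and then for every $Z$ by continuity. In particular, $\int W\,d\nu_q=0$, and taking the trace shows that $\nu_q$ has total mass zero.

Put $\eta(x)=x\log x$, $\chi_1(z)=\int\eta(z^\top Wz)\,d\nu_q(W)$, and $\ell_1(X)=\mathbb E\,\eta(\{\operatorname{tr}(X^{1/2}O)\}^2)$. Since $\mathbb E\{\operatorname{tr}(X^{1/2}O)\}^2=\operatorname{tr}(X)/q$, both of the functions
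$$\sum_\pm\eta(X_{11}\pm2X_{12}+X_{22})-2\eta(X_{11})-2\eta(X_{22}),\qquad\ell_1(X)-\frac1q\sum_j\eta(X_{jj})$$
are homogeneous of degree one. By the first, the continuous function $\chi_1$ satisfies the parallelogram law, so it is a quadratic form. By the second,
$$\int\ell_1(Z^\top WZ)\,d\nu_q(W)=\frac1q\sum_j\chi_1(z_j).$$
Averaging over $Z$ with independent $N(0,C)$ columns shows that $\int\eta(\operatorname{tr}(CW))\,d\nu_q(W)$ is linear in $C$. Expanding at $C=I+tB$ gives $\int\{\operatorname{tr}(BW)\}^k\,d\nu_q=0$ for all $k\ge2$. Hence $\nu_q=0$. ∎

# F Proof of Technical Lemmas

## F.1 Proof of Lemma B.1

Let $\mathcal E$ be the class of functions $u(W)=F((I+W)^{-1})$ on $\mathbb S_{++}$ with $F\in C^\infty(\mathbb S)$. It is preserved by $\iota$, because $(I+W^{-1})^{-1}=I-(I+W)^{-1}$.

Diagonalizing $I+W$ and $I+X$ by a common congruence shows that
$$n_+(W-X)=n_+\big((I+X)^{-1}-(I+W)^{-1}\big).$$
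After the change of variable $X\mapsto(I+X)^{-1}$, the function $T\phi$ is a Euclidean convolution of a bounded function with a test function, evaluated at $(I+W)^{-1}$. Thus $T\phi\in\mathcal E$.

Let $u\in\mathcal E$, fix $W\succ0$, and put $g=(I+W)^{1/2}$. For $X$ near zero, let
$$v(X)=u(W+gXg)=F\big(g^{-1}(I+X)^{-1}g^{-1}\big).$$
Since $\|g^{-1}\|_{\mathrm{op}}\le1$, each derivative of $v$ at zero is bounded uniformly in $W$. The chain rule gives $\det(\partial)^Nv(0)=\det(I+W)^N\det(\partial)^Nu(W)$. Hence
$$|D_1u(W)|\le c\prod_k\Big(\frac{\lambda_k(W)}{1+\lambda_k(W)}\Big)^N\le c\,\lambda_q(W)^N.$$
Applying this to $\iota u$ gives $|D_2u(W)|\le c\,\lambda_1(W)^{-N}$.

By (S.1), $TD\phi=D_1(TD_2\phi)=D_2(TD_1\phi)$, so $TD\phi$ obeys both bounds. It is continuous on all of $\mathbb S$, being a Euclidean convolution, and the bound extends to singular $W\succeq0$. ∎

## F.2 Proof of Lemma B.2

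Write $\widehat u(\Xi)=\int u(X)e^{\mathrm i\operatorname{tr}(X\Xi)}dX$. If $\det(\partial)^{2N}s_K=0$, then the tempered distribution $\widehat{s_K}$ vanishes on the nonsingular matrices. We show that it does not.

**Step 1: the transform of $h$.** Almost every $X\in\mathbb S$ has a unique signed Cholesky decomposition $X=\sum_k\epsilon_kv_kv_k^\top$. Here $\epsilon_k=\pm1$, the first $k-1$ entries of $v_k$ are zero, and its $k$-th entry $v_{kk}$ is positive. We have $dX=2^q\prod_kv_{kk}^{q-k+1}dv$ and $n_+(X)=\#\{k:\epsilon_k=1\}$.

For $\delta>0$, let $h_\delta(X)=h(X)\exp(-\delta\sum_k\|v_k\|^2)$. Let $\Xi^{(k)}$ be the lower right block of $\Xi$ of size $n_k=q-k+1$. Then
$$\widehat{h_\delta}(\Xi)=\sum_\epsilon\min(K,\#\{k:\epsilon_k=1\})\prod_k\mathcal G_{n_k}(\delta I-\mathrm i\epsilon_k\Xi^{(k)}),$$
where, with $c_n>0$,
$$\mathcal G_n(M)=\int_{\mathbb R^n}|x_1|^ne^{-x^\top Mx}dx=c_n(\det M)^{-1/2}\{(M^{-1})_{11}\}^{n/2}.$$
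This formula is a Gaussian moment for real $M\succ0$, and it extends analytically to $\operatorname{Re}M\succ0$.

Let $\Xi_0=\operatorname{diag}(\xi_1,\dots,\xi_q)$ be nonsingular, with signs $\sigma_k=\operatorname{sgn}\xi_k$. The formula for $\mathcal G_{n_k}$ extends holomorphically near $-\mathrm i\epsilon_k\Xi_0^{(k)}$. As $\delta\to0$, $h_\delta\to h$ boundedly, so $\widehat h$ is a smooth function near $\Xi_0$.

At $\Xi_0$ the $k$-th factor equals $c_{n_k}(-\mathrm i\epsilon_k\xi_k)^{-n_k/2}\prod_{l\ge k}(-\mathrm i\epsilon_k\xi_l)^{-1/2}$, with principal branches. Its modulus does not depend on $\epsilon_k$, and its phase is
$$\exp\Big\{\frac{\mathrm i\pi}4\epsilon_k\sum_{l\ge k}(\sigma_k+\sigma_l)\Big\}=\mathrm i^{\,\epsilon_k\sigma_kj_k},\qquad j_k=\#\{l\ge k:\sigma_l=\sigma_k\}.$$
Changing $\epsilon_k$ from $-1$ to $1$ thus multiplies the factor by $(-1)^{j_k}$.

Suppose $\Xi_0$ has $q_+$ positive and $q_-$ negative entries, and put $u=\lceil q_+/2\rceil+\lceil q_-/2\rceil$. Then $\widehat h(\Xi_0)$ is a nonzero multiple of $\sum_j\min(K,j)a_j$, where
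$$a(z)=\sum_ja_jz^j=\prod_k\{1+(-1)^{j_k}z\}=(1-z)^u(1+z)^{q-u}.$$
Since $a(1)=0$, this sum equals $-\sum_j(K-j)_+a_j$. That is minus the coefficient of $z^{K-1}$ in $a(z)/(1-z)^2$. We choose the signature as follows.

| Case | $(q_+,q_-)$ | $a(z)/(1-z)^2$ |
|---|---|---|
| $q$ odd | $(1,q-1)$ | $(1+z)(1-z^2)^{(q-3)/2}$ |
| $q$ even, $K$ odd | $(1,q-1)$ | $(1-z^2)^{(q-2)/2}$ |
| $q$ even, $K$ even | $(2,q-2)$ | $(1+z)^2(1-z^2)^{(q-4)/2}$ |

In each case, because $1\le K<q$, the coefficient of $z^{K-1}$ is $\pm1$ or $\pm2$ times a nonzero binomial coefficient. Each signature is indefinite, so we can also arrange $\operatorname{tr}\Xi_0=0$. We have found a nonsingular traceless $\Xi_0$ with $\widehat h(\Xi_0)\ne0$.

**Step 2: the transform of $s_K$.** We have
$$s_K(X)=\int_{\mathbb R}\big[h(X-tI)-K\,\mathbb I\{t<0\}\big]dt.$$
Let $\psi$ be a test function supported in a small neighborhood of $\Xi_0$, so that $\int\widehat\psi=0$. Fubini's theorem and Fourier inversion in $t$ give
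$$\int s_K\widehat\psi\,dX=\int_{\mathbb R}\int\widehat h(\Xi)\psi(\Xi)e^{\mathrm it\operatorname{tr}\Xi}\,d\Xi\,dt=c\int_{\operatorname{tr}\Xi=0}\widehat h(\Xi)\psi(\Xi)\,d\Xi$$
with $c>0$. This is positive when $\psi$ is the complex conjugate of $\widehat h$ times a nonnegative bump function at $\Xi_0$. Hence $\widehat{s_K}$ does not vanish near $\Xi_0$. ∎

## F.3 Proof of Lemma B.3

The space $\mathcal X=SL_q/SO(q)$ is a symmetric space of noncompact type and rank $q-1$. We use two standard facts.

First, the Helgason Fourier transform is an isometry of $L^2(\mathcal X)$ into an $L^2$ space over $\mathbb R^{q-1}\times\mathcal B$. Here $\mathcal B$ is the flag manifold, and the measure on $\mathbb R^{q-1}$ is absolutely continuous. The transform turns convolution with an integrable $SO(q)$-invariant function into multiplication by its spherical transform, that is, its integral against the spherical functions (Helgason, 2008, Chapter III, §1).

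Second, the spherical functions are entire in their parameter, and they are bounded by one when the parameter lies in a complex neighborhood of $\mathbb R^{q-1}$ (Helgason and Johnson, 1969).

The hypothesis says that $\nu*\check H=0$, where $\check H(W)=H(W^{-1})$ is also integrable and invariant. By the second fact, the spherical transform of $\check H$ is real analytic. It is not identically zero, since convolution with $\check H$ is a nonzero operator. So it is nonzero almost everywhere, and convolution with $\check H$ is injective on $L^2(\mathcal X)$.

For $\psi\in C_c(SL_q)$, the left convolution $\psi*\nu$ has a bounded integrable density, so it lies in $L^2(\mathcal X)$. It satisfies $(\psi*\nu)*\check H=0$, and hence $\psi*\nu=0$. Letting $\psi$ run through an approximate identity gives $\nu=0$. ∎
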